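# Local Periodic Output Regulation of Minimum and Non-Minimum Phase Systems at a Rate Independent of the Number of Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator containing $N$ linear oscillators removes $N$ harmonics from the steady-state error of a nonlinear periodic plant. Astolfi, Praly and Marconi proved that, for minimum-phase plants in normal form, the domain of attraction can be made independent of $N$. Their convergence rate vanishes as $N$ grows, and they left the non-minimum-phase case open. We improve their theorem in both respects.

For their class of plants, a regulator of the same order attains, uniformly in $N$, any rate below that of the zero dynamics. The bound on the $L^2$ error improves from $O(N^{-1})$ to $O(N^{-2})$. This regulator is initialised from the measured error and its feedthrough grows linearly in $N$, a growth which we show to be necessary.

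We then consider square input-affine plants with a well-defined relative degree and a known period, near a nominal zero-error periodic motion of any amplitude. Under stabilisability, detectability and non-resonance, we construct linear error feedbacks whose domain of attraction and robustness margin are independent of $N$, for perturbations preserving the relative degree. With one start-up period, the exponential rate is independent of $N$ too. The zero dynamics may be unstable, and within this class the three conditions are necessary.

**Keywords:** Nonlinear output regulation · Repetitive control · Non-minimum phase systems · Harmonic rejection

## 1 Introduction

A linear plant rejects a sinusoid robustly when its regulator contains an oscillator of the same frequency, driven by the error [2, 3]. A nonlinear plant under periodic forcing generates infinitely many harmonics. A bank of $N$ oscillators still removes the first $N$ of them from any periodic steady state [4, 5, 9]. This does not by itself make a large bank useful, because each value of $N$ gives a new closed loop, whose margins may deteriorate as $N$ grows.

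Astolfi, Praly and Marconi [1] dealt with this difficulty for minimum-phase plants in normal form with constant high-frequency gain. Their Theorem 1 gives a periodic steady state, a domain of attraction independent of $N$, and an error of $L^2$ norm $O(1/N)$. Three limitations remain. The convergence rate tends to zero with $1/N$. Relative degree above one requires derivatives of the error. Finally, plants that are not in normal form and may be non-minimum phase are left as an open problem [1, Section 5].

We obtain the following results.

- For the plants of [1], the convergence rate can be any number below the rate of the zero dynamics, with an overshoot independent of $N$. The $L^2$ error is $O(N^{-2})$ when the period is known. As in [1], the result is local in the state of the zero dynamics. The oscillators must be initialised from $e(0)$ (Theorem 1).
- Minimum phase can be removed, locally around a nominal plant and a nominal periodic motion of known period. The plant may be multivariable, with any well-defined relative degree and a state-dependent high-frequency gain. Only the error is measured. The domain of attraction and the robustness margin are independent of $N$, and so is the exponential rate if one start-up period is allowed (Theorem 2).
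- In the same local setting, an infinite bank gives exact regulation, with an $O(t^{-1/2})$ bound on the $L^2$ error over a period (Theorem 3).
- Given the relative degree, the assumptions of Theorem 2 are necessary. A uniform rate also has unavoidable costs in gain and initialisation (Propositions 1 and 2).

The main technical point is that the internal model must have an input-output gain bounded independently of its dimension. In [1] this comes from summable weights, which make the high harmonics slow. We use a product of notch filters for Theorem 1, and de la Vallée Poussin weights for the uniform rate in Theorem 2.

Section 2 describes the plants. Section 3 contains the results and a comparison with earlier work. Section 4 treats an inverted pendulum on a cart, and Section 5 concludes. The proofs are in the appendices.

**Notation.** Time is scaled so that the period is $1$, and "periodic" means $1$-periodic. We write $D=d/dt$, $\mathrm i=\sqrt{-1}$ and $\phi_k(t)=\exp(2\pi\mathrm ikt)$. The norm and scalar product of $L^2=L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $v\in L^2$ with Fourier coefficients $v_k$,
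$$\|v\|_{H^r}^2=\sum_k(1+k^2)^r|v_k|^2,\qquad \mathcal E_N(v)^2=\sum_{|k|>N}|v_k|^2 .$$
Oscillator states are complex with $z_{-\ell}=\bar z_\ell$, so all regulators are real.

## 2 Problem Statement

The first class of plants is that of [1]:
$$\dot x=f(t,x,e),\qquad \dot e=q(t,x,e)+u,\qquad x\in\mathbb R^n,\quad e,u\in\mathbb R. \tag{1}$$

**Definition 1 (Family $\mathcal M$).** *Fix positive numbers $\underline P,\overline P,\alpha,M,\mathbf x_0,\mathbf e$. The plant (1) belongs to $\mathcal M$ if the following hold.*

- *The functions $f,q$ are $C^2$ and periodic in $t$, and $f(t,0,0)=0$.*
- *The norms of $f,f_e,f_{xx},f_{xe},q,q_t,q_x,q_e$ are at most $M$ for $|x|\le\mathbf x_0$, $|e|\le2\mathbf e$.*
- *There is a periodic symmetric $C^1$ matrix $P$ with $\underline PI\le P\le\overline PI$ and*
$$\dot P+Pf_x(t,0,0)+f_x(t,0,0)^\top P\le-2\alpha P. \tag{2}$$

The second class is
$$\dot x=f(t,x)+g(t,x)u,\qquad e=h(t,x),\qquad x\in\mathbb R^n,\quad e,u\in\mathbb R^m, \tag{3}$$
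with $f,g,h$ periodic in $t$. We are given a $C^\infty$ nominal plant $(f^0,g^0,h^0)$ and a smooth periodic state-input pair along which its error is zero. This pair need not be small. We apply its input as a fixed feedforward and take the pair as the origin, so that $f^0(t,0)=0$ and $h^0(t,0)=0$.

Set $h_0=h$ and $h_{j+1}=\partial_th_j+(\partial_xh_j)f$. The plant has *relative degree $r$* on $\mathcal O=\{(t,x):|x|\le\mathbf x_0\}$ if, on this set,
$$(\partial_xh_j)g=0\quad(0\le j<r-1),\qquad (\partial_xh_{r-1})g\ \text{ is invertible}. \tag{4}$$
We assume that the nominal plant has this property.

**Definition 2 (Family $\mathcal P(\varrho)$).** *The plant (3) belongs to $\mathcal P(\varrho)$ if it is $C^{2r}$ and periodic, satisfies (4), and its distance $\delta$ from the nominal plant in $C^{2r}(\mathcal O)$ is at most $\varrho$.*

The distance $\delta$ covers model errors, disturbances and changes of reference. For $r=1$ and small $\varrho$, condition (4) is automatic.

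Let $A(t)=\partial_xf^0(t,0)$, $B(t)=g^0(t,0)$ and $H(t)=\partial_xh^0(t,0)$.

**Assumption 1 (Stabilisability and detectability).** There are smooth periodic matrices $F,J$ such that $A+BF$ and $A+JH$ are exponentially stable.

**Assumption 2 (Non-resonance).** The only periodic pair $(x,u)$, with $u\in L^2$, that satisfies $\dot x=Ax+Bu$ and $Hx=0$ is zero.

By the modal criterion for periodic systems [15], Assumption 1 holds if and only if every Floquet mode of $A$ with multiplier of modulus at least one is controllable and observable. Assumption 2 says that $1$ is not a multiplier of the linearised zero dynamics. Multipliers outside the unit disc are allowed.

For each family we seek regulators that measure only $e$, remove the harmonics $|k|\le N$ from the steady-state error, and have guarantees independent of $N$.

## 3 Main Results

### 3.1 Regulator Design

**Family $\mathcal M$.** Let $\omega_\ell=\ell\hat\omega$ with $\hat\omega>0$. Define $S_N$ and the residues $\beta_\ell$ by
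$$S_N(s)=\prod_{|\ell|\le N}\frac{s-\mathrm i\omega_\ell}{s+\alpha-\mathrm i\omega_\ell},\qquad \frac1{S_N(s)}=1+\sum_{|\ell|\le N}\frac{\beta_\ell}{s-\mathrm i\omega_\ell}. \tag{5}$$
The regulator is
$$\dot z_\ell=\mathrm i\omega_\ell z_\ell-\beta_\ell(\sigma+\mathrm i\omega_\ell)e,\qquad u=-\sigma e+\sum_{|\ell|\le N}\zeta_\ell,\qquad \zeta_\ell:=z_\ell-\beta_\ell e. \tag{6}$$
This is the structure of [1], with the complex numbers $\beta_\ell$ replacing positive summable weights.

**Family $\mathcal P(\varrho)$.** We first apply the stabiliser
$$\dot{\hat x}=A\hat x+Bu+J(H\hat x-e),\qquad u=F\hat x+w. \tag{7}$$
Let $p(s)=(s+1)^r$. For $w\in L^2$, set $Gw=p(D)(Hx)$, where $x$ is the periodic solution of $\dot x=(A+BF)x+Bw$. Lemma 2 shows that $G$ has a bounded inverse $K$ on $L^2$. Define periodic matrices $K_\ell$ by
$$K(\phi_\ell c)=\phi_\ell K_\ell c,\qquad c\in\mathbb C^m .$$

We use two internal models. The *summable* one has weights $n_\ell=(1+\ell^2)^{-r}$ and no damping ($d_\ell=0$):
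$$\dot z_\ell=2\pi\mathrm i\ell\,z_\ell-\epsilon n_\ell\,p(2\pi\mathrm i\ell)\,e,\qquad w=\sum_{|\ell|\le N}K_\ell(t)z_\ell. \tag{8}$$
Its coefficients do not depend on $N$.

The *flat* one has weights $n_\ell=\min\{1,2-|\ell|/N\}$ and dampings $d_\ell=1-n_\ell$ for $|\ell|<2N$. With $\tau=\kappa/N$ and $\chi_0=e$, it is
$$\begin{aligned}
\tau\dot\chi_j&=-\chi_j+\chi_{j-1},\qquad j=1,\dots,r,\\
\dot z_\ell&=(2\pi\mathrm i\ell-\epsilon d_\ell)z_\ell-\epsilon n_\ell\,p(D)\chi_r,\qquad w=\sum_{|\ell|<2N}K_\ell(t)z_\ell .
\end{aligned} \tag{9}$$
The signal $p(D)\chi_r$ is a linear combination of $e,\chi_1,\dots,\chi_r$, so no derivative is measured.

If $A,B,H$ are constant, then $F,J,K_\ell$ can be taken constant and both regulators are time-invariant.

### 3.2 Approximate Regulation

**Theorem 1.** *Fix the family $\mathcal M$, numbers $\hat\omega,\mathbf z>0$, and $\lambda\in(0,\alpha)$. There exist $\mathbf x,\sigma^\star,C>0$ such that, for every $N\ge0$, every $\sigma\ge\sigma^\star$ and every plant in $\mathcal M$, the closed loop (1), (6), with state $\mathsf s=(x,e,\zeta)$, has the following properties.*

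1) *There is a locally exponentially stable periodic solution $\mathsf s_p$. Every solution with $|x(0)|\le\mathbf x$, $|e(0)|\le\mathbf e$ and $|\zeta(0)|\le\mathbf z$ satisfies*
$$|\mathsf s(t)-\mathsf s_p(t)|\le C\exp(-\lambda t)\,|\mathsf s(0)-\mathsf s_p(0)|, \tag{10}$$
$$\int_0^\infty\exp(2\lambda t)|u-u_p|^2dt\le C\sigma\,|\mathsf s(0)-\mathsf s_p(0)|^2. \tag{11}$$

2) $\sup|x_p|+\sup|e_p|\le C/\sigma$.

3) *If $\omega_\ell=2\pi k$ for some $|\ell|\le N$ and some integer $k$, the $k$-th Fourier coefficient of $e_p$ is zero.*

4) *If $\hat\omega=2\pi$, then*
$$\|e_p\|\le\frac{\mathcal E_N\big(q(\cdot,0,0)\big)}{\pi(N+1)}\le\frac{M}{2\pi^2(N+1)^2}. \tag{12}$$

The four items correspond to those of [1, Theorem 1]. The improvements are (10), (11) and (12). No rate above $\alpha$ is possible in general, since $f=-\alpha x$ is unaffected by the control. The initialisation $z_\ell(0)=\beta_\ell e(0)$ is always admissible and uses only the measured error.

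For (9), we describe the filter by the variables $\theta_j=p(D)\chi_j$, $j=1,\dots,r$. Appendix B.2 shows that this is a change of coordinates. The closed-loop state is $\mathsf s=(x,\hat x,z,\theta)$, with
$$|\mathsf s|^2=|x|^2+|\hat x|^2+|z|_n^2+\tau|\theta|^2,\qquad |z|_n^2=\sum_\ell|z_\ell|^2/n_\ell .$$
For (8) the variable $\theta$ is absent. We set $\rho=(1+N^2)^{-r}$ for (8), and $\rho=1$ for (9).

**Theorem 2.** *Let the nominal plant have relative degree $r$ and satisfy Assumptions 1 and 2. There exist $\epsilon,\kappa,\varrho,\mathbf r,C>0$ such that, for every $N\ge1$ and every plant in $\mathcal P(\varrho)$, the closed loop formed by (3), (7) and either (8) or (9) has the following properties.*

1) *There is a periodic solution $\mathsf s_p$ with $|\mathsf s_p(0)|\le\mathbf r/2$. Every solution with $|\mathsf s(0)|\le\mathbf r$ satisfies*
$$|\mathsf s(t)-\mathsf s_p(t)|\le C\exp(-\epsilon\rho t/20)\,|\mathsf s(0)-\mathsf s_p(0)|. \tag{13}$$

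2) *Suppose that (7), (9) start from the zero state at $t=-1$, and that $z$ is held at zero until $t=0$. Then $|x(-1)|\le\mathbf r/C$ implies $|\mathsf s(0)|\le\mathbf r$.*

3) *The Fourier coefficients of $e_p$ of index $|k|\le N$ vanish, and $\sup|x_p|+\|u_p\|\le C\delta$.*

4) *There is a function $v^*$, independent of $N$, with $\|v^*\|_{H^r}\le C\delta$ and*
$$\|e_p\|\le CN^{-r}\mathcal E_N(v^*),\qquad \sup|e_p|\le CN^{1/2-r}\mathcal E_N(v^*). \tag{14}$$
*In particular, $\|e_p\|\le C^2\delta N^{-2r}$.*

Regulator (8) can be started at rest, and it extends the uniform domain of attraction of [1] to non-minimum-phase plants. Regulator (9) also has the uniform rate $\epsilon/20$, at the cost of one start-up period.

### 3.3 Exact Regulation

In (8) we may take $N=\infty$, with $z$ in the Hilbert space $\{|z|_n<\infty\}$ and the equations understood componentwise.

**Theorem 3.** *Under the assumptions of Theorem 2, its constants can be chosen so that the following holds for $1\le N\le\infty$ and every plant in $\mathcal P(\varrho)$. Each solution of (3), (7), (8) with $|\mathsf s(0)|\le\mathbf r$ is defined and bounded for $t\ge0$, and*
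$$\|e(k+\cdot)\|\le C\big((k+1)^{-1/2}+N^{-r}\big),\qquad k=0,1,\dots \tag{15}$$
*If $N=\infty$, the last term is zero and $e(t)\to0$.*

The exact regulation result [1, Theorem 2] concerns the family $\mathcal M$ and gives no rate.

### 3.4 Sharpness

**Proposition 1.** *Let the nominal plant have relative degree $r$. Suppose that there are $\varrho,C>0$ and, for each $N$, a finite-dimensional periodic $C^1$ error feedback with the following property: for every plant in $\mathcal P(\varrho)$, the closed loop has a locally exponentially stable periodic solution satisfying item 3) of Theorem 2. Then Assumptions 1 and 2 hold.*

**Proposition 2.** *Let a finite-dimensional linear time-invariant error feedback, with feedthrough $-k_0$, exponentially stabilise $\dot e=u+q(t)$. Suppose that the transfer function from $q$ to $e$ vanishes at $2\pi\mathrm i\ell$ for $|\ell|\le N$. Let $\lambda>0$.*

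1) *If the regulator has order $2N+1$ and all closed-loop eigenvalues have real part at most $-\lambda$, then $k_0\ge(2N+2)\lambda$.*

2) *If $q=0$, $e(0)=1$ and the regulator starts at rest, then*
$$\int_0^\infty\exp(2\lambda t)u^2dt\ge(1-\exp(-2\lambda))(2N+1).$$

The feedthrough in [1] is bounded in $N$, so its rate is $O(1/N)$. The feedthrough gain of (6) is $\sigma+(2N+1)\alpha$, whose slope in $N$ is therefore optimal as $\lambda\to\alpha$. Item 2) shows that a time-invariant regulator started at rest cannot keep the integral in (11) bounded in $N$.

Condition (4) cannot simply be dropped from Theorem 2. Consider the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, $e=x_1$. Along any periodic solution, the slightly perturbed output $x_1+(2\pi N)^{-2}x_3$ has no $N$-th harmonic. An arbitrarily small output disturbance at that frequency therefore cannot be cancelled.

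### 3.5 Literature Review

- *Harmonic internal models.* The closest work is [1]. We take from it the structure (6), the variable $\zeta$ and the use of summable weights. Plants without normal form are treated by forwarding in [4, 5], by contraction in [6], and from data in [7]. The last two give global results, which we do not. These works design a state feedback for a given number of oscillators. As [7] points out after its Theorem 1, the constant in the resulting error bound changes with that number.
- *Repetitive control.* A delay line is an infinite bank of oscillators. In the classical scheme it cannot be exponentially stabilised with a strictly proper plant, which motivates a low-pass filter [8]. The damping in (9) plays this role, but it leaves the first $N$ harmonics exactly blocked. Nonlinear versions include [9] and, for minimum-phase plants, [10].
- *Low-gain regulators.* Inverting the steady-state response and using a small gain goes back to [3]; see also [11]. Paunonen [12] applies this idea to linear periodic systems by lifting over one period, and our operator $G$ is of the kind used there. His controllers are discrete-time, and the gain of the finite-dimensional one is chosen after its dimension. Here the plant is nonlinear and one gain serves all dimensions.
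- *Learning control and rapid stabilisation.* Viewing the regulator state as an estimate of Fourier coefficients is standard in adaptive learning control [13]. Moving a whole imaginary spectrum to the left, as in (5), is familiar from rapid stabilisation [14].

## 4 Example

Consider an inverted pendulum on a cart, with all physical constants equal to one:
$$2\ddot\varsigma+D^2\sin\vartheta=u,\qquad \ddot\vartheta=\sin\vartheta-\ddot\varsigma\cos\vartheta,\qquad e=\varsigma-\varsigma^*(t).$$
The relative degree is two, with high-frequency gain $(1+\sin^2\vartheta)^{-1}$. We show that Theorem 2 applies to every smooth periodic reference $\varsigma^*$, whatever its amplitude and period.

**Nominal motion.** The zero dynamics is $\ddot\vartheta=\sin\vartheta-\ddot\varsigma^*\cos\vartheta$. Its right-hand side equals $\pm1$ at $\vartheta=\pm\pi/2$, so these constants are ordered strict lower and upper solutions. Hence there is a periodic solution with $|\vartheta^*|<\pi/2$ [16]. This is the non-falling solution of Whitney's problem; see [17].

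**Non-resonance.** Put $c=\cos\vartheta^*>0$ and $k=c+\ddot\varsigma^*\sin\vartheta^*$. The linearised plant is
$$2\ddot{\tilde\varsigma}+D^2(c\psi)=\tilde u,\qquad \ddot\psi=k\psi-c\,\ddot{\tilde\varsigma}.$$
Direct differentiation gives $kc-\ddot c=1+c(\dot\vartheta^*)^2>0$. If $\ddot\psi=k\psi$, then $\varphi=\psi/c$ satisfies
$$D(c^2\dot\varphi)=c(kc-\ddot c)\varphi .$$
For a Floquet solution with multiplier of modulus one, multiplying by $\bar\varphi$ and integrating over a period gives $\varphi=0$. Thus Assumption 2 holds. The two multipliers have product one, so one of them lies outside the unit disc. The plant is non-minimum phase.

**Stabilisability and detectability.** An unobservable mode is a Floquet solution of $\ddot\psi=k\psi$ for which $c\psi$ is affine in $t$. For controllability, take $\ddot{\tilde\varsigma}$ as the input after a static feedback. An uncontrollable mode is then an adjoint Floquet solution with $\ddot\mu=0$, $\ddot\psi=k\psi$ and $\mu=c\psi$, so $c\psi$ is again affine. An affine Floquet function is constant. In both cases $\psi$ is periodic, hence zero. Thus Assumption 1 holds.

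Theorem 2 now gives regulators that measure only the cart error. They tolerate small parameter errors, small smooth friction and small smooth periodic forces, with $\|e_p\|=O(N^{-4})$.

## 5 Conclusions

The convergence rate of a harmonic regulator can be made independent of its number of oscillators, and minimum phase is not needed for local uniform guarantees. This answers the question in [1] for square input-affine plants with a well-defined relative degree, near a nominal periodic motion. Plants without such a relative degree, and semiglobal results for unstable zero dynamics, are not covered. We also give no estimate of the effect of measurement noise.

## Appendix A. Proof of Theorem 1

In this appendix, constants are independent of $N$, $\sigma$ and the plant. We take $\sigma\ge\max\{1,2\alpha\}$ and enlarge $\sigma^\star$ finitely many times.

### A.1 Study of the Internal Model

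Let $y=\dot e+\sigma e$ and $\mathsf q(t)=q(t,x(t),e(t))$. The closed loop consists of $\dot x=f(t,x,e)$, $\dot e=-\sigma e+y$, and
$$\dot\zeta_\ell=\mathrm i\omega_\ell\zeta_\ell-\beta_\ell y,\qquad y=\mathsf q+\sum_\ell\zeta_\ell. \tag{A.1}$$
Write $\|y\|_{\lambda,t}^2=\int_0^t\exp(2\lambda s)|y(s)|^2ds$.

**Lemma 1.** *For any locally square integrable input $\mathsf q$, system (A.1) satisfies*
$$\exp(\lambda t)|\zeta(t)|+\|y\|_{\lambda,t}\le C\big(|\zeta(0)|+\|\mathsf q\|_{\lambda,t}\big),\qquad t\ge0.$$

*Proof.* By causality we may set $\mathsf q=0$ after time $t$. By (5), the eigenvalues of (A.1) are $-\alpha+\mathrm i\omega_\ell$, and the Laplace transforms satisfy
$$\hat y(s)=S_N(s)\Big(\hat{\mathsf q}(s)+\sum_\ell\frac{\zeta_\ell(0)}{s-\mathrm i\omega_\ell}\Big).$$
On the line $s=-\lambda+\mathrm i\omega$,
$$|S_N(s)|^2=\prod_{|\ell|\le N}\frac{\lambda^2+(\omega-\omega_\ell)^2}{(\alpha-\lambda)^2+(\omega-\omega_\ell)^2}\le\exp\sum_{\ell\in\mathbb Z}\frac{\lambda^2}{(\alpha-\lambda)^2+(\omega-\omega_\ell)^2}\le C.$$
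On the same line,
$$\sum_\ell\frac{\zeta_\ell(0)}{s-\mathrm i\omega_\ell}=-\int_{-\infty}^0\exp(-st')\sum_\ell\zeta_\ell(0)\exp(\mathrm i\omega_\ell t')\,dt'.$$
By Plancherel's theorem, and Parseval's identity on intervals of length $2\pi/\hat\omega$, this function has $L^2$ norm at most $C|\zeta(0)|$ on the line. Hence
$$\|y\|_{\lambda,\infty}\le C(|\zeta(0)|+\|\mathsf q\|_{\lambda,t}).$$

The residues are uniformly bounded, because
$$|\beta_\ell|^2=\alpha^2\prod_{|j|\le N,\ j\ne\ell}\Big(1+\frac{\alpha^2}{(\omega_\ell-\omega_j)^2}\Big)\le C.$$
Since $\zeta$ tends to zero, $\zeta_\ell(t)=\beta_\ell\int_t^\infty\exp(\mathrm i\omega_\ell(t-s))y(s)\,ds$. Split the integral into intervals of length $2\pi/\hat\omega$ and apply Bessel's inequality on each. Summing gives $|\zeta(t)|\le C\exp(-\lambda t)\|y\|_{\lambda,\infty}$. ∎

### A.2 Boundedness of Solutions

Let $\lambda'=(\lambda+\alpha)/2$ and $|x|_t^2=x^\top P(t)x$. Consider the box $\{|x|\le\mathbf x_1,\ |e|\le2\mathbf e\}$, with $\mathbf x_1\le\mathbf x_0$. For two pairs $(x,e)$ and $(x',e')$ in the box that solve the $x$-equation, (2) gives
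$$D|\Delta x|_t\le(-\alpha+c\,\mathbf x_1+c|e|)\,|\Delta x|_t+c|\Delta e|$$
almost everywhere. Here $\Delta$ denotes the difference, and $c$ depends only on $M,\underline P,\overline P$. Fix $\mathbf x_1$ with $c\,\mathbf x_1\le(\alpha-\lambda')/2$.

Take a solution with $|e(0)|\le\mathbf e$ and $|\zeta(0)|\le\mathbf z$. While it stays in the box, $|\mathsf q|\le M$. Lemma 1 then gives $|\zeta(t)|\le C$ and $\|y\|_{\lambda,t}\le C\exp(\lambda t)$. Applying the Cauchy–Schwarz inequality to $\dot e=-\sigma e+y$, we get
$$|e(t)|\le\mathbf e\exp(-\sigma t)+C\sigma^{-1/2}. \tag{A.2}$$
For large $\sigma$, (A.2) implies $c\int_s^t|e|\le\log2+(\alpha-\lambda')(t-s)/2$. Hence, whenever one of the two pairs satisfies (A.2),
$$|\Delta x(t)|\le C_1\exp(-\lambda't)|\Delta x(0)|+C_1\int_0^t\exp(-\lambda'(t-s))|\Delta e(s)|\,ds, \tag{A.3}$$
with a constant $C_1\ge1$.

Set $\mathbf x=\mathbf x_1/(4C_1)$ and take $(x',e')=(0,0)$. If $|x(0)|\le\mathbf x$ and $\sigma$ is large, (A.2) and (A.3) give $|x|\le\mathbf x_1/2$ and $|e|\le3\mathbf e/2$. The solution therefore never leaves the box.

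### A.3 Proof of Item 1)

Take two closed-loop solutions that stay in the box on $[0,t]$, one of which satisfies (A.2). By (A.3), the $e$-equation and Lemma 1,
$$\begin{aligned}
\|\Delta x\|_{\lambda,t}&\le C\big(|\Delta x(0)|+\|\Delta e\|_{\lambda,t}\big),\\
\|\Delta e\|_{\lambda,t}&\le C\sigma^{-1/2}|\Delta e(0)|+C\sigma^{-1}\|\Delta y\|_{\lambda,t},\\
\|\Delta y\|_{\lambda,t}&\le C\big(|\Delta\zeta(0)|+\|\Delta x\|_{\lambda,t}+\|\Delta e\|_{\lambda,t}\big).
\end{aligned}$$
For large $\sigma$ it follows that
$$\|\Delta x\|_{\lambda,t}+\sigma^{1/2}\|\Delta e\|_{\lambda,t}+\|\Delta y\|_{\lambda,t}\le C|\Delta\mathsf s(0)|. \tag{A.4}$$
Insert (A.4) in Lemma 1 and, using Cauchy–Schwarz, in (A.3) and the $e$-equation. This yields
$$|\Delta\mathsf s(t)|\le C\exp(-\lambda t)|\Delta\mathsf s(0)|. \tag{A.5}$$

Apply (A.5) to a solution from Section A.2 and its shift by one period. Its integer shifts form a uniformly Cauchy sequence, so they converge to a periodic solution $\mathsf s_p$. This solution lies strictly inside the box and satisfies (A.2).

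Comparison with $\mathsf s_p$ gives (10). It also shows that solutions starting near $\mathsf s_p(0)$ remain in the box, which proves local exponential stability. Finally, (11) follows from (A.4) and $u=-\sigma e+y-\mathsf q$.

### A.4 Proof of Items 2)–4)

Along $\mathsf s_p$, the Fourier coefficients satisfy
$$(\sigma+2\pi\mathrm ik)e_k=y_k=S_N(2\pi\mathrm ik)\,\mathsf q_k,\qquad |S_N(2\pi\mathrm ik)|\le1.$$
Item 3) follows. We also get $\|\dot e_p\|\le\|y\|\le M$, hence $\|\dot{\mathsf q}\|\le M(1+2M)$ and $\sum_k|\mathsf q_k|\le C$. Thus $\sup|e_p|\le C/\sigma$. By (A.3) and periodicity,
$$|x_p(t)|\le C_1\int_0^\infty\exp(-\lambda's)|e_p(t-s)|\,ds .$$
This proves item 2), and it gives $\|x_p\|\le C\|e_p\|$.

If $\hat\omega=2\pi$, then
$$\|y\|\le\mathcal E_N(\mathsf q)\le\mathcal E_N(q(\cdot,0,0))+M(\|x_p\|+\|e_p\|)\le\mathcal E_N(q(\cdot,0,0))+C\|y\|/\sigma .$$
For large $\sigma$ we obtain $\|y\|\le2\mathcal E_N(q(\cdot,0,0))$. Since $2\pi(N+1)\|e_p\|\le\|y\|$ and $|q_t|\le M$, (12) follows. ∎

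## Appendix B. Proof of Theorem 2

We take $\epsilon,\kappa\le1/2$, and $R$ denotes a small radius. In Sections B.1–B.3, constants are independent of $N,\epsilon,\kappa,R,\varrho$ and the plant in $\mathcal P(\varrho)$. These sections also cover (8) with $N=\infty$.

### B.1 The Stabilised Plant

Let $X=(x,\hat x)$, $y=p(D)e$ and $E=(e,\dot e,\dots,e^{(r-1)})$. By (4), $E=(h_0,\dots,h_{r-1})(t,x)$, and (3), (7) take the form
$$\dot X=\mathbf f(t,X)+\mathbf g(t,X)w,\qquad y=\mathbf a(t,X)+\mathbf b(t,X)w, \tag{B.1}$$
with $\mathbf b$ invertible. For $|X|\le\mathbf x_0$, these functions are within $C\delta$ of the nominal ones in $C^r$.

Let $(\mathbf A,\mathbf B,\mathbf C,\mathbf D)$ be the nominal linearisation of (B.1) at zero. The matrix $\mathbf A$ is exponentially stable by Assumption 1. The periodic response of this linear system has $\hat x=x$, and its output is $Gw$.

**Lemma 2.** *There are $\gamma\in(0,1)$, a norm $|\cdot|_*$ and a bounded linear map $\Pi:L^2\to\mathbb R^{2n}$ such that the following hold for small $R$ and $\varrho\le R$.*

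(i) *$G$ is invertible, and $(Kv)(t)=\mathbf D(t)^{-1}v(t)+\int_0^1\mathbf k(t,s)v(s)\,ds$ with a bounded kernel $\mathbf k$. In particular, $|K_\ell(t)|\le C$.*

(ii) *System (B.1) has a periodic solution $X^*$ with input $Kv^*$ and zero error, and $\sup|X^*|+\|v^*\|_{H^r}\le C\delta$.*

(iii) *If $|X(0)|\le R$ and $\|\tilde v\|\le R$, the solution with input $K\tilde v$ exists on $[0,1]$. For two such solutions, put $\xi=\Delta X(0)-\Pi\Delta\tilde v$ and $Y=|\xi|_*+\|\Delta\tilde v\|$. Then*
$$\begin{gathered}
|\Delta X(1)-\Pi\Delta\tilde v|_*\le\gamma|\xi|_*+CRY,\qquad \|\Delta y-\Delta\tilde v\|\le|\xi|_*+CRY,\\
\sup_{[0,1]}\big(|\Delta X|+|\Delta E|\big)\le CY .
\end{gathered} \tag{B.2}$$

*Proof.* (i) The inverse linear system is
$$\dot X=\mathbf A^\times X+\mathbf B\mathbf D^{-1}y,\qquad w=\mathbf D^{-1}(y-\mathbf CX),\qquad \mathbf A^\times=\mathbf A-\mathbf B\mathbf D^{-1}\mathbf C.$$
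A periodic solution with $y=0$ has $p(D)(Hx)=0$, hence $Hx=0$. Assumption 2 gives $x=0$ and $u=0$. Then $\dot{\hat x}=(A+JH)\hat x$ gives $\hat x=0$. So $1$ is not a multiplier of $\mathbf A^\times$, and the periodic Green function of $\mathbf A^\times$ gives the formula for $K$.

(ii) Near zero, the period map of $\dot X=\mathbf f-\mathbf g\mathbf b^{-1}\mathbf a$ is within $C\delta$ of the nominal one in $C^1$. The nominal map fixes zero, and by (i) its derivative there does not have the eigenvalue $1$. The implicit function theorem gives a periodic solution with $\sup|X^*|\le C\delta$.

Let $w^*=-(\mathbf b^{-1}\mathbf a)(t,X^*)$. The nominal $\mathbf f$ and $\mathbf a$ vanish identically at $X=0$, so differentiating the equation gives $\|w^*\|_{C^r}\le C\delta$. Along this solution $y=0$, and hence $e=0$ by periodicity. Set $v^*=Gw^*$. The operator $G$ is bounded on $H^r$ because its coefficients are smooth.

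(iii) Let $\Pi\tilde v$ be the initial value of the periodic solution of $\dot X=\mathbf AX+\mathbf BK\tilde v$. That solution has output $\tilde v$. If $\Psi$ is the transition matrix of $\mathbf A$, the linear system therefore satisfies
$$\Delta X(1)-\Pi\Delta\tilde v=\Psi(1,0)\xi,\qquad \Delta y-\Delta\tilde v=\mathbf C(\cdot)\Psi(\cdot,0)\xi.$$
Choose $|\cdot|_*$ so that $\Psi(1,0)$ has norm at most $\gamma<1$. Scale it so that $\|\mathbf C(\cdot)\Psi(\cdot,0)\xi\|\le|\xi|_*$.

For (B.1), Gronwall's lemma gives $\sup|X|\le CR$ and $\sup|\Delta X|\le CY$. Write (B.1) as its nominal linearisation plus a remainder. For two solutions with inputs $w,w'$, the difference of the remainders is bounded pointwise by
$$CR(|\Delta X|+|\Delta w|)+C|w'|\,|\Delta X| .$$
Its $L^2$ norm is at most $CRY$. Variation of constants now gives (B.2). ∎

From now on, $\varrho$ is small enough that $|X^*(0)|\le R$ and $\|v^*\|\le R$.

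### B.2 Study of the Internal Model

For (8), let $p_\ell(s)=(p(s)-p(2\pi\mathrm i\ell))/(s-2\pi\mathrm i\ell)$ and set
$$v_\ell=\bar\phi_\ell(t)\big(z_\ell-\epsilon n_\ell\,p_\ell(D)e\big),\qquad \hat y=y.$$
We have $|p_\ell(D)e|\le C(1+|\ell|)^{r-1}|E|$ and $\sum_\ell n_\ell(1+|\ell|)^{2r-2}\le C$. Thus $(X,z)\mapsto(X,v)$ is bi-Lipschitz for the norm $|\cdot|_n$, uniformly in $N$.

For (9), set $v_\ell=\bar\phi_\ell(t)z_\ell$ and $\hat y=\theta_r$. The filter becomes
$$\tau\dot\theta_j=-\theta_j+\theta_{j-1},\qquad \theta_0=y. \tag{B.3}$$
The vector $\theta=(\theta_1,\dots,\theta_r)$ is linear in $(\chi,E)$, with coefficients $O(\tau^{-r})$. Its dependence on $\chi$ is triangular, with diagonal $p(-1/\tau)\ne0$. So $\theta$ is a valid coordinate.

Let $v^t=\sum_\ell v_\ell(t)\phi_\ell$, an element of $L^2$ for each $t$. Let $\mathcal N$ and $\mathcal L$ be the Fourier multipliers with symbols $n_\ell$ and $d_\ell$, extended by zero outside the indices of the bank. Both internal models become
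$$\frac{d}{dt}v^t=-\epsilon\mathcal Lv^t-\epsilon\sum_\ell n_\ell\bar\phi_\ell(t)\hat y(t)\phi_\ell,\qquad w(t)=(Kv^t)(t)+\epsilon\Lambda(t)E(t). \tag{B.4}$$
Here $\Lambda E=\sum_\ell n_\ell K_\ell\,p_\ell(D)e$ for (8), and $\Lambda=0$ for (9). In both cases $|\Lambda(t)|\le C$. For $N=\infty$, the closed loop is a locally Lipschitz differential equation in a Hilbert space, because $\sum n_\ell<\infty$.

Put $|v|_d^2=\sum_\ell d_\ell|v_\ell|^2/n_\ell$. Note that $|v|_d\le|v|_n$ and $\|v\|\le|v|_n$.

**Lemma 3.** *Let $v^t$ solve the first equation of (B.4) on $[0,1]$, with $v^0=v$ and any input $\hat y\in L^2$. Set $w_0(t)=(Kv^t)(t)$. For each of the seminorms $|\cdot|_\bullet\in\{\|\cdot\|,|\cdot|_n,|\cdot|_d\}$,*
$$|v^t-v|_\bullet\le2\epsilon(|v|_\bullet+\|\hat y\|). \tag{B.5}$$
*Moreover,*
$$\|w_0-Kv\|\le C\epsilon(\|v\|+\|\hat y\|), \tag{B.6}$$
$$|v^1|_n^2\le|v|_n^2-2\epsilon|v|_d^2-2\epsilon\langle v,\hat y\rangle+C\epsilon^2(|v|_d+\|\hat y\|)^2. \tag{B.7}$$

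*Proof.* In integral form,
$$v^t=v-\epsilon\int_0^t\mathcal Lv^s\,ds-\epsilon\,\mathcal N(1_{[0,t]}\hat y).$$
For all three seminorms, $|\mathcal Lv|_\bullet\le|v|_\bullet$ and $|\mathcal Ny|_\bullet\le\|y\|$. Since $\epsilon\le1/2$, this gives (B.5).

Let $\mathsf k=\sum n_\ell\phi_\ell$. For (8), $\|\mathsf k\|_{L^1}\le\sum n_\ell\le C$. For (9),
$$n_\ell=2\big(1-\tfrac{|\ell|}{2N}\big)_+-\big(1-\tfrac{|\ell|}N\big)_+ .$$
Fejér kernels have $L^1$ norm one, so $\|\mathsf k\|_{L^1}\le3$. Evaluating the integral form at the point $t$ gives
$$v^t(t)-v(t)=-\epsilon\int_0^t(\mathcal Lv^s)(t)\,ds-\epsilon\int_0^t\mathsf k(t-s)\hat y(s)\,ds.$$
By the Minkowski and Young inequalities, this function of $t$ has $L^2$ norm at most $C\epsilon(\|v\|+\|\hat y\|)$. This bounds the multiplication part of $K$ in Lemma 2(i), and (B.5) bounds its integral part. Hence (B.6) holds.

Finally, $v^1=v-\epsilon(\mathcal Lv^{\rm av}+\mathcal N\hat y)$, where $v^{\rm av}=\int_0^1v^sds$. Expanding the square gives
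$$|v^1|_n^2\le|v|_n^2-2\epsilon|v|_d^2+2\epsilon|v|_d\,|v^{\rm av}-v|_d-2\epsilon\langle v,\hat y\rangle+\epsilon^2(|v^{\rm av}|_d+\|\hat y\|)^2.$$
Now (B.7) follows from (B.5). ∎

Let $\Theta=\tau\sum_{j=1}^r2^{-j}|\theta_j|^2$ for (9), and $\Theta=0$ for (8).

**Lemma 4.** *On $[0,1]$, solutions of (B.3) satisfy*
$$\Theta(t)\le\exp(-t/2\tau)\,\Theta(0)+\tfrac12\|y\|^2,\qquad \|\hat y\|\le C\big(\Theta(0)^{1/2}+\|y\|\big).$$
*For every trigonometric polynomial $v$ of degree less than $2N$,*
$$|\langle v,\hat y-y\rangle|\le C\sqrt\kappa\,\|v\|\big(\Theta(0)^{1/2}+\|y\|\big).$$

*Proof.* From $\tau D|\theta_j|^2\le-|\theta_j|^2+|\theta_{j-1}|^2$ we get $\dot\Theta\le-\Theta/(2\tau)+|y|^2/2$. This gives the first bound. After integration it also gives $\|\theta_j\|\le C(\Theta(0)^{1/2}+\|y\|)$ for every $j$.

Integration by parts yields
$$\langle v,\theta_j-\theta_{j-1}\rangle=\tau\langle\dot v,\theta_j\rangle-\tau v(0)^\top(\theta_j(1)-\theta_j(0)).$$
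Use $\|\dot v\|\le4\pi N\|v\|$, $|v(0)|\le2\sqrt N\|v\|$, $\sqrt\tau|\theta_j|\le C\Theta^{1/2}$ and $\tau N=\kappa$. Summing over $j$ gives the last bound. ∎

### B.3 The Closed Loop over One Period

We now write the state as $\mathsf s=(X,v,\theta)$, and $\mathsf s^+$ is its value one period later. Define
$$\begin{aligned}
W(\mathsf s)&=|v|_n^2+\epsilon\Big(\frac4{1-\gamma^2}|X-\Pi v|_*^2+\frac\Theta4\Big),\\
Q(\mathsf s)&=|v|_d^2+\|v\|^2+|X-\Pi v|_*^2+\Theta .
\end{aligned}$$
Let $v^\circ=\sum_{|k|\le N}v_k^*\phi_k$ and $\mathsf s^\circ=\big(X^*(0)+\Pi(v^\circ-v^*),\,v^\circ,\,0\big)$.

**Proposition 3.** *There are $\epsilon,\kappa,R>0$, independent of $N$, with the following property for small $\varrho$. Solutions starting in $\mathcal B=\{|X|+\|v\|+\Theta^{1/2}\le R/2\}$ exist on $[0,1]$, and for $\mathsf s,\mathsf s'\in\mathcal B$,*
$$W(\mathsf s^+-\mathsf s'^+)\le W(\mathsf s-\mathsf s')-\tfrac\epsilon{10}Q(\mathsf s-\mathsf s'), \tag{B.8}$$
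$$W(\mathsf s^+-\mathsf s^\circ)\le W(\mathsf s-\mathsf s^\circ)-\tfrac\epsilon{10}Q(\mathsf s-\mathsf s^\circ)+3\epsilon\,\mathcal E_N(v^*)^2. \tag{B.9}$$

*Proof.* **Existence.** Fix $\mathsf s\in\mathcal B$. Given $\|\tilde v\|\le R$, drive (B.1) by $K\tilde v$, feed the resulting $y$ and $E$ to the regulator, and let $w$ be its output. Comparison with the zero-error solution in (B.2) gives $\|y\|+\sup|E|\le CR$. Lemmas 3 and 4 then give
$$\|K^{-1}w-v\|\le C\epsilon R .$$
The same estimates, applied to differences, show that $\tilde v\mapsto K^{-1}w$ is $C\epsilon$-Lipschitz. For small $\epsilon$ this map has a fixed point in the ball. The fixed point gives the closed-loop solution, whose input is thus $K\tilde v$ with $\|\tilde v\|\le R$.

**The two comparisons.** For (B.8), let $\Delta$ denote the difference of the two solutions, and set $\mathsf d=0$.

For (B.9), compare the plant with its zero-error solution $(X^*,Kv^*)$, the filter with zero, and $v^t$ with $v^\circ$. The constant $v^\circ$ solves the first equation of (B.4) with zero input, since $d_\ell=0$ for $|\ell|\le N$. In this case set $\mathsf d=v^\circ-v^*$.

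In both cases, $\Delta v$, $\Theta$, $W$ and $Q$ refer to the initial difference, and we put
$$\mathcal E=\|\mathsf d\|,\qquad a=|\Delta X(0)-\Pi(\Delta v+\mathsf d)|_*,\qquad b=\|\Delta v\|,\qquad Z^2=Q+\mathcal E^2 .$$
Thus $Q=|\Delta v|_d^2+b^2+a^2+\Theta$.

Let $\nu=\Delta\tilde v-\Delta v-\mathsf d$. By (B.4), (B.6), Lemma 4 and (B.2),
$$\|\nu\|\le C\epsilon\big(b+\|\Delta\hat y\|+\sup|\Delta E|\big)\le C\epsilon(Z+\|\nu\|).$$
For small $\epsilon$ it follows that $\|\nu\|\le C\epsilon Z$, and
$$\|\Delta\tilde v\|+\|\Delta y\|+\|\Delta\hat y\|+\sup_{[0,1]}(|\Delta X|+|\Delta E|)\le CZ. \tag{B.10}$$

Let $\eta=\epsilon+\sqrt\kappa+R\le1$, and let $a^+$ be the value of $a$ one period later. From (B.2) and (B.5),
$$a^+\le\gamma a+C\eta Z,\qquad \|\Delta y-\Delta v\|\le a+\mathcal E+C\eta Z .$$
Lemma 4 then gives
$$\langle\Delta v,\Delta\hat y\rangle\ge b^2-b(a+\mathcal E)-C\eta Z^2,\qquad \Theta^+\le\tfrac12\Theta+\tfrac12(a+b+\mathcal E)^2+C\eta Z^2 .$$
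For (8) these two bounds hold directly, because $\hat y=y$ and $\Theta=0$.

**Conclusion.** Combining these estimates with (B.7), we obtain
$$\frac{W^+-W}{\epsilon}\le-2|\Delta v|_d^2-2b^2+2b(a+\mathcal E)-4a^2-\frac\Theta8+\frac{(a+b+\mathcal E)^2}8+C\eta Z^2 .$$
We use
$$2ab\le\tfrac12b^2+2a^2,\qquad 2b\mathcal E\le\tfrac12b^2+2\mathcal E^2,\qquad (a+b+\mathcal E)^2\le3(a^2+b^2+\mathcal E^2).$$
The right-hand side is then at most $-Q/8+19\mathcal E^2/8+C\eta Z^2$. Choosing $C\eta\le1/40$ proves (B.8) and (B.9). ∎

### B.4 Proof of Items 1)–4)

Fix $\epsilon,\kappa,R$ as in Proposition 3, with also $4\epsilon\le1-\gamma^2$. Constants may now depend on them. The norm $W^{1/2}$ is equivalent to $|X|+|v|_n+\Theta^{1/2}$, uniformly in $N$. Since $\rho=\inf_\ell(n_\ell+d_\ell)$ over the indices of the bank,
$$Q\ge\rho W,\qquad \mathcal E_N(v^*)^2\le\rho\|v^*\|_{H^r}^2 .$$
Moreover $|v^\circ|_n\le\|v^*\|_{H^r}$, so $W(\mathsf s^\circ)\le C\delta^2$.

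Choose $R_0>0$ so that, for small $\varrho$, the set $\Omega=\{W(\mathsf s-\mathsf s^\circ)\le R_0^2\}$ lies in $\mathcal B$. Then choose $\mathbf r$ so that, for small $\varrho$, $\Omega$ contains the ball of radius $\mathbf r$ in the original coordinates. Reduce $\varrho$ so that $30\|v^*\|_{H^r}^2\le R_0^2$. None of these choices involves $N$. By (B.9), the period map sends $\Omega$ into itself.

**Item 1).** For finite $N$, (B.8) shows that the period map is a contraction of the closed set $\Omega$, with ratio $(1-\epsilon\rho/10)^{1/2}$ in the norm $W^{1/2}$. Its fixed point gives $\mathsf s_p$, and (13) holds at integer times. Estimates (B.10), (B.5) and Lemma 4 extend it to all times.

At the fixed point, (B.9) gives
$$Q(\mathsf s_p(0)-\mathsf s^\circ)\le30\,\mathcal E_N(v^*)^2,\qquad W(\mathsf s_p(0)-\mathsf s^\circ)\le30\|v^*\|_{H^r}^2. \tag{B.11}$$
Thus $|\mathsf s_p(0)|\le C\delta\le\mathbf r/2$ for small $\varrho$.

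**Item 2).** On $[-1,0]$ the input is $w=0$. Comparison with the zero-error solution in (B.2) gives
$$\sup(|X|+|E|)+\|y\|\le C(|x(-1)|+\delta)$$
on that interval. Since $\chi(-1)=0$, we have $\Theta(-1)\le C\tau^{1-2r}|E(-1)|^2$. The function $\tau^{1-2r}\exp(-1/2\tau)$ is bounded, so Lemma 4 yields $|\mathsf s(0)|\le C(|x(-1)|+\delta)$. Item 2) follows after reducing $\varrho$ and enlarging $C$.

**Items 3) and 4).** For $|\ell|\le N$, periodicity of $v_\ell$ and $d_\ell=0$ give $\hat y_\ell=0$ along $\mathsf s_p$. This coefficient is a nonzero multiple of the $\ell$-th coefficient of $e_p$, which therefore vanishes. By (B.10) and (B.11),
$$\|y_p\|+\sup|X_p-X^*|+\|w_p-Kv^*\|\le C\,\mathcal E_N(v^*).$$
With Lemma 2(ii), this proves item 3). For $|k|>N$, the $k$-th coefficient of $e_p$ is that of $y_p$ divided by $p(2\pi\mathrm ik)$. Parseval's identity and Cauchy–Schwarz give (14). ∎

## Appendix C. Proof of Theorem 3

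For $N=\infty$ we have $v^\circ=v^*$ and $\mathcal E_N(v^*)=0$. By (B.9), $\Omega$ is still invariant and $\mathsf s^\circ$ is a fixed point, corresponding to the zero-error solution. We call this solution $\mathsf s_p$. For all $N\le\infty$, solutions from $\Omega$ are therefore complete and bounded.

Put $Q_k=Q(\mathsf s(k)-\mathsf s_p(0))$ and $U_k=W(\mathsf s(k+1)-\mathsf s(k))$. By (B.8), $\sum_kQ_k\le C$ and $U_k$ is nonincreasing. Since $\mathcal Ny_p=0$,
$$v^{k+1}-v^k=-\epsilon\,\mathcal N\,y(k+\cdot)=-\epsilon\,\mathcal N\big(y(k+\cdot)-y_p\big). \tag{C.1}$$
By (B.10), its norm $|\cdot|_n$ is at most $CQ_k^{1/2}$. The remaining term of $U_k$ is at most $C(Q_k+Q_{k+1})$. Thus $\sum_kU_k\le C$, and monotonicity gives
$$U_k\le C/(k+1).$$

Let $e_\ell,y_\ell$ be the Fourier coefficients on $[k,k+1]$. Integration by parts gives
$$y_\ell=p(2\pi\mathrm i\ell)e_\ell+\big[p_\ell(D)e\big]_k^{k+1}.$$
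Hence
$$|e_\ell|\le C(1+|\ell|)^{-r}|y_\ell|+C(1+|\ell|)^{-1}|X(k+1)-X(k)| .$$
By (C.1), $\sum_{|\ell|\le N}n_\ell|y_\ell|^2\le CU_k$. Also $|X(k+1)-X(k)|^2\le CU_k$ and $\|y(k+\cdot)\|\le C$. Summing over $\ell$ gives
$$\|e(k+\cdot)\|^2\le CU_k+CN^{-2r},$$
which is (15). If $N=\infty$, (B.10) also gives $\sup_{[k,k+1]}|e|\le CQ_k^{1/2}\to0$. ∎

## Appendix D. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For the nominal plant $\delta=0$, so $x_p=0$ and $u_p=0$. The linearised closed loop is exponentially stable. An uncontrollable or unobservable mode of $(A,B,H)$ persists under every error feedback, so the modal criterion gives Assumption 1.

Let $d$ be a smooth periodic function. For large $N$, apply the $N$-th regulator to the plant $(f^0,g^0,h^0+d/N)\in\mathcal P(\varrho)$. By item 3), the pairs $(x^N,u^N)=(Nx_p,Nu_p)$ are bounded in $L^\infty\times L^2$. They satisfy, with remainders in $L^2$,
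$$\dot x^N=Ax^N+Bu^N+O(1/N),\qquad Ne_p=Hx^N+d+O(1/N).$$
A subsequence converges weakly in $H^1\times L^2$ to a periodic pair with $\dot x=Ax+Bu$. Every Fourier coefficient of $Hx+d$ vanishes, so $G(u-Fx)=-p(D)d$. Thus $G$ has dense range.

The operator $G$ is multiplication by the invertible matrix $\mathbf D(t)$ plus a compact operator. It is Fredholm of index zero, so it is invertible. If $(x,u)$ is a pair as in Assumption 2, then $G(u-Fx)=0$, and hence $u=Fx$. Stability of $A+BF$ gives $x=0$ and $u=0$. ∎

*Proof of Proposition 2.* 1) The transfer function from $q$ to $e$ vanishes only at poles of the regulator. So the regulator has exactly the eigenvalues $2\pi\mathrm i\ell$, $|\ell|\le N$, whose sum is zero. The closed-loop matrix has order $2N+2$ and trace $-k_0$, and the claim follows.

2) The Laplace transform $\hat e$ equals the transfer function from $q$ to $e$, and $\hat u=s\hat e-1$. Thus $\sum_{k\ge0}u(k+\cdot)$ has Fourier coefficient $-1$ at every index $|\ell|\le N$. By the Bessel and Cauchy–Schwarz inequalities,
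$$2N+1\le\Big(\sum_{k\ge0}\|u(k+\cdot)\|\Big)^2\le\frac1{1-\exp(-2\lambda)}\int_0^\infty\exp(2\lambda t)u^2dt .\qquad∎$$
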